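\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newenvironment{pf}{\noindent\textbf{Proof}.}{$\Box$ \vspace{2mm}}

\newcommand{\init}{\mathsf{init}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\vars}{\mathsf{vars}}
\newcommand{\rd}{\mathsf{read}}
\newcommand{\on}{\mathsf{on}}
\newcommand{\clear}{\mathsf{clear}}
\newcommand{\apply}{\mathsf{apply}}
\newcommand{\transitive}{\mathsf{transitive}}
\newcommand{\combine}{\mathsf{combine}}
\newcommand{\route}{\mathsf{route}}
\newcommand{\lift}{\mathsf{lift}}
\newcommand{\true}{\mathsf{T}}
\newcommand{\false}{\mathsf{F}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\mac}[1]{\langle #1\rangle}
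\newcommand{\cm}{\texttt{compute\_macros}}
\newcommand{\solve}{\texttt{solve\_mph}}

\begin{document}

\title{On-the-fly Macros in the Towers of Hanoi:\\ Radius versus Plan Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The planner of Chen and Gim\'enez computes macros inside a Hamming ball of
radius $k$. We determine what this restriction costs in plan length on their
encoding of \emph{Towers of Hanoi}. We first prove that, with $p\ge3$ pegs,
radius $p+9$ suffices to connect any two legal states. With three pegs and
$k\ge12$, if short macros are preferred, the worst-case plan length is
$\opt^{1+\Theta(2^{-k})}$ up to a logarithmic factor. For fixed $p\ge4$ and
$k\ge4p+2$, we give $n$-disk instances whose shortest plan of radius $k$ has
length $2^{\Theta(n^{\alpha}\log^{1-\alpha}n)}$, where $\alpha=1/(p-2)$,
although $\opt=2^{O(n^\alpha)}$. Thus, from four pegs on, no fixed radius
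guarantees plans of length polynomial in the optimum.
\end{abstract}

\section{Introduction}

Macros let a planner describe exponentially long plans in polynomial
time~\cite{jonsson}. Chen and Gim\'enez~\cite{cg} gave a domain-independent
way to find them: join two macros whenever they can be executed in succession
with the first, middle and last states all within Hamming distance $k$ of the
current state. Their planner is polynomial for fixed $k$, and it succeeds on
all instances of \emph{macro persistent Hamming width} (MPH width) $k$. One of
their two examples is the three-peg \emph{Towers of Hanoi}, with all disks in
a single tower at the start and at the end.

The radius $k$ controls the running time and the set of instances solved. In
this paper we ask how it controls the \emph{length of the plan}. A plan built
in this way must keep returning to states that resemble the center of the
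ball, and it must do so at every level of the macro hierarchy. When the center
is a single tower, the classical solution makes such returns anyway. When the
disks are interleaved over several pegs, the returns are detours, and their
cost compounds.

\paragraph{\bf Our results.}
We use the encoding of~\cite{cg}, with $n$ disks, $p\ge3$ pegs, and arbitrary
legal, fully specified initial and goal states. We write $\opt$ for the length
of a shortest plan.

It is not evident that a bounded radius solves these instances at all. If the
odd disks are on one peg and the even disks on another, then every legal
three-peg state in which the largest disk can move is at distance $\Omega(n)$.
Nevertheless, all instances have MPH width $p+9$ (Theorem~\ref{thm:width}).
The macros are derived at \emph{illegal} states of the ball, in which some
disks have been hidden, and are then applied at legal ones. If the illegal
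states are pruned, then for fixed $p$ a linear radius and exponential time
become necessary (Proposition~\ref{prop:legal}).

For three pegs, the loss in the exponent of the plan length decays as $2^{-k}$
(Theorem~\ref{thm:three}). For $k\ge12$, the planner with a domain-independent
preference for short macros returns a plan of length
\[
O\bigl(\opt^{\,1+2^{12-k}}\log(2\,\opt)\bigr).
\]
Conversely, there are instances on which every plan of radius $k$ has length
$\Omega(\opt^{1+2^{-k-5}})$.

A fourth peg changes the answer (Theorem~\ref{thm:four}). Fix $p\ge4$ and $k$,
and let $\alpha=1/(p-2)$. There are instances with $\opt=2^{O(n^\alpha)}$ on
which every plan of radius $k$ has length
$2^{\Omega(n^\alpha\log^{1-\alpha}n)}$. For $k\ge4p+2$ a plan of radius $k$
matches this bound, though we do not claim that the planner finds it.

Both lower bounds are unconditional. They hold whatever the order in which
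macros are generated, and whichever macros are retained.

\paragraph{\bf Previous work.}
MPH width extends the persistent Hamming width of~\cite{act}. The Hanoi result
of~\cite{cg} concerns one instance for each $n$, and we know of no earlier
analysis of how far the plans of that algorithm are from optimal.
Jonsson~\cite{jonsson} solves the three-peg puzzle optimally with macros in
polynomial time. He uses another encoding, in which a move mentions all
smaller disks and the causal graph is acyclic. Our lower bounds therefore
measure the cost of the radius in the usual on/clear encoding, and not any
hardness of the puzzle.

Macros that restore most of what they disturb go back to Korf~\cite{korf}.
Allen et al.~\cite{allen} learn macros that change few variables and evaluate
them experimentally, on Hanoi among other domains. Unreachable states are
usually treated as something to remove, for instance from
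abstractions~\cite{zh}.

From the literature on the puzzle we borrow the recursion of Frame and
Stewart~\cite{fs}, and Szegedy's idea~\cite{szegedy} of an induction in which
an unmoved small disk takes a peg out of play. Lemma~\ref{lem:loop} is a
variant of the known parity rule for the classical solution~\cite{hinz}.
Trade-offs of a similar flavor, between width and length of resolution proofs,
were proved by Thapen~\cite{thapen}.

\section{Preliminaries}

We use the planning notation of~\cite{cg}. The action set is $A$, the result
of a plan $P$ at a state $t$ is $t[P]$, and $H(s,k)$ is the set of all states
that differ from $s$ in at most $k$ variables. A plan is \emph{executable} if
each action is applicable when its turn comes. Partial states are viewed as
sets of variable--value pairs. Throughout, $k\ge1$ and logarithms are binary.

\paragraph{\bf The algorithm.}
For a plan $P$, let $\vars(P)$ be the set of variables that it mentions. Let
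$\rd(P)$ be the set of those that occur in a precondition before they occur in
a postcondition. If $P$ is executable at $t$, then merging its actions with
the function $\combine$ of~\cite{cg}, in any bracketing, gives the action
$\mac P$ with
\begin{equation}\label{eq:macro}
\pre\mac P=t\upharpoonright\rd(P),\qquad
\post\mac P=\bigl(t[P]\upharpoonright\vars(P)\bigr)\setminus\pre\mac P .
\end{equation}
This action is applicable exactly where $P$ is executable, and it has the same
effect.

The procedure $\cm(S,A)$ maintains a directed graph on the state set $S$, with
one action labelling each edge. It has two operations.
\begin{itemize}
\item $\apply$ offers an action $a$, taken from $A$ or from the current
labels, to a pair $(t,t[a])$ of distinct states of $S$.
\item $\transitive$ takes edges $(t,t')$ and $(t',t'')$ with labels $a$ and
$a'$, and offers $\combine(a,a')$ to $(t,t'')$. On acceptance it records the
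rule $\combine(a,a')\to a,a'$.
\end{itemize}
An offer $a$ is accepted if the edge is absent, or if its label $b\ne a$
satisfies $\pre(a)\subseteq\pre(b)$ and $\post(a)\subseteq\post(b)$. The
procedure ends when no offer would be accepted. Unfolding the rules turns a
label into a plan over $A$, called an \emph{expansion} of the label.

A transition $(t,a,t')$ is \emph{condition-minimal} if
$\pre(a)\subseteq\pre\mac P$ and $\post(a)\subseteq\post\mac P$ for every
executable plan $P$ over $A$ from $t$ to $t'$. The stopping condition gives
the following fact.
\begin{quote}
(F) If $(t,a,t')$ is condition-minimal and $a$ can be offered to $(t,t')$ in
the final graph, then $a$ is the label of $(t,t')$.
\end{quote}

We need only one property of the \emph{$(S,A)$-derivable} actions
of~\cite{cg}, among which we count the actions of $A$. If $a$ and $a'$ are
derivable, and $(t,a,t')$, $(t',a',t'')$ and $(t,\combine(a,a'),t'')$ are
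condition-minimal transitions between distinct states of $S$, then
$\combine(a,a')$ is derivable.

An \emph{improvement} of $s$ is a state whose set of variables with their goal
value strictly contains that of $s$. An instance has MPH width $k$ if, from
each reachable non-goal state $s$, some plan of $(H(s,k),A)$-derivable actions
reaches an improvement without leaving $H(s,k)$. (In~\cite{cg} this is
required only of states that dominate $\init$.) The planner \solve{} runs
$\cm(H(s,k),A)$ at its current state $s$, follows an edge to an improvement,
and repeats. For fixed $k$, it solves all solvable instances of MPH width $k$
in polynomial time~\cite{cg}.

\paragraph{\bf The domain.}
The \emph{positions} are the disks $1<\dots<n$ and $p\ge3$ pegs, which count
as larger than all disks. Each disk $d$ has a position-valued variable
$\on(d)$, and each position $x$ has a Boolean variable $\clear(x)$. For
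distinct $d,x,y$ with $d$ a disk and $y>d$, the move of $d$ from $x$ to $y$ is
\[
\langle\, \clear(d)=\clear(y)=\true,\ \on(d)=x;\ \
\on(d)=y,\ \clear(x)=\true,\ \clear(y)=\false \,\rangle .
\]
A state is \emph{legal} if $\on$ is injective, $\on(d)>d$ for all $d$, and the
clear positions are exactly those outside the image of $\on$. Legal states
correspond to assignments of pegs to disks, and moves preserve legality. In a
\emph{Hanoi instance}, $\init$ and $\goal$ are distinct legal states.

\begin{definition}
For $n\ge p$, the \emph{interleaved instance} $\Pi_{n,p}$ starts with the
disks dealt cyclically onto $p-1$ pegs, so that $\on(d)=d+p-1$ for
$d\le n-p+1$. Its goal is the same state with the stack containing disk $n$
transferred to the empty peg.
\end{definition}

\section{Local Plans}

We first isolate the constraint that the radius puts on a plan.

\begin{definition}
A \emph{parsed plan} is a plan with a binary tree whose leaves are its actions
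in order. Each node is identified with the subplan below it. The plan is
\emph{$k$-local} at $s$, or of \emph{radius $k$}, if every internal node
$X=X'X''$ is executable at some state $t$ with $t,\,t[X'],\,t[X]\in H(s,k)$.
\end{definition}

Every rule comes from three states of the ball, so every expansion of a label
is $k$-local. This remains true for any order of the operations and any policy
for accepting offers, including keeping them all.

In $\Pi_{n,p}$, an improvement of $\init$ preserves $\on(d)$ for all $d<n$, so
the only legal improvement is $\goal$. Hence \emph{any plan that \solve{}
returns for $\Pi_{n,p}$ is $k$-local at $\init$}. For these instances,
locality will always refer to $\init$.

Fix a legal center $s$. The \emph{home} of a disk is its peg in $s$. A disk
$d$ is \emph{displaced} in a state if $\on(d)$ differs from its value in $s$.
When a parsed plan is executed, the \emph{checkpoints} of a node are the
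states at its start, at its end, and between its children.

\begin{lemma}\label{lem:local}
Let a parsed plan be executed from a legal state.
\begin{itemize}
\item[(i)] If it is $k$-local, then at each checkpoint of each node $X$, at
most $k$ of the disks moved by $X$ are displaced.
\item[(ii)] If this number is always at most $r$, then the plan is
$(r+2p)$-local.
\end{itemize}
\end{lemma}

\begin{pf}
If $X$ moves $d$, then the value of $\on(d)$ at any point of $X$ is named by
the next or the previous move of $d$. It is therefore the same in all
executions of $X$, which gives (i). For (ii), take the checkpoints of $X$ and
reset $\on(d)$ to its value in $s$ for every disk $d$ that $X$ does not move.
Then $X$ is still executable. A legal state has exactly $p$ clear positions,
so at most $r+2p$ variables differ from $s$.
\end{pf}

In $\Pi_{n,p}$, with center $\init$, fix $\lfloor(n-1)/(p-1)\rfloor$ disjoint
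\emph{blocks}, each made of $p-1$ consecutive disks smaller than $n$. A block
is \emph{broken} if it has a displaced disk. In $\init$ no disk rests on a
disk of its own block, so an unbroken block occupies $p-1$ different pegs. A
move needs two pegs free of smaller disks. Therefore:
\begin{quote}
(B) In a legal state in which disk $d$ can move, all blocks of disks smaller
than $d$ are broken.
\end{quote}

\begin{prop}\label{prop:legal}
Let $S$ be the set of legal states in $H(\init,k)$ for $\Pi_{n,p}$. If
$\cm(S,A)$ connects $\init$ to $\goal$, then $k\ge\lfloor(n-1)/(p-1)\rfloor$,
and $|S|=2^{\Omega(n)}$ for fixed $p$.
\end{prop}

\begin{pf}
Every move in an expansion was once a label. So some move of disk $n$ is
applicable at a state of $S$, and (B) gives the bound on $k$. The
$\min(n,k-2p)$ smallest disks can be assigned to pegs arbitrarily without
leaving $S$.
\end{pf}

\section{Width}

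With the illegal states present, the radius need not depend on $n$.

\begin{theorem}\label{thm:width}
Every Hanoi instance with $p\ge3$ pegs has MPH width $p+9$.
\end{theorem}

We find a nearby improvement, construct a parsed plan that reaches it, and
show that the macro of this plan is derivable.

\begin{lemma}\label{lem:improve}
Every legal state $s\ne\goal$ has a legal improvement in $H(s,4)$ that changes
at most two $\on$ variables and the contents of at most three pegs.
\end{lemma}

\begin{pf}
Call a disk $d$ \emph{wrong} if $s(\on(d))\ne\goal(\on(d))$. The
\emph{successor} of a wrong disk $d$ is the disk that rests on $\goal(\on(d))$
in $s$, if there is one. It is also wrong. If some $d$ has a successor $d'<d$,
exchange $\on(d)$ and $\on(d')$. This is legal, corrects $d$, and changes no
$\clear$ variable.

Otherwise let $d_1$ be the smallest wrong disk, and follow successors
$d_1<\dots<d_r$ as far as possible. As $d_1$ is not a successor, the position
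$x=s(\on(d_1))$ is clear in $\goal$. As $d_r$ has no successor, the position
$y=\goal(\on(d_r))$ is clear in $s$. Put $d_1$ on $\goal(\on(d_1))$, and if
$r\ge2$, put $d_2$ on $y$. This is legal because $y>d_r$. The only $\clear$
variables that change are those of $x$ and $y$, and both take their goal
values.

In either case the old and new supports are at most three positions, and a
stack containing none of them is unchanged.
\end{pf}

\paragraph{\bf Tight plans.}
Consider a puzzle with three pegs. The \emph{parameters} $(D,h,e)$ of distinct
legal states $u,v$ are defined as follows. The disk $D$ is the largest one
whose peg differs in $u$ and $v$. The peg $h$ holds $D$ in neither state. The
disk $e$ is the largest one smaller than $D$ that is off $h$ in $u$ or in $v$,
with $e=0$ if there is none.

\begin{lemma}\label{lem:forced}
Every plan from $u$ to $v$ moves $D$ and all disks $1,\dots,e$. It uses both
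pegs other than $h$, and it also uses $h$ if $e>0$.
\end{lemma}

\begin{pf}
Disk $D$ must leave one of the pegs other than $h$ and enter the other.
Suppose that a disk $d\le e$ never moves. No larger disk enters or leaves its
peg. So this peg is $h$, we have $d<e$, and neither $D$ nor $e$ is ever on
$h$. The last conclusion also holds if $e>0$ and $h$ is unused. But when $D$
moves between the other two pegs, $e$ must be on $h$.
\end{pf}

\begin{definition}
A plan between distinct legal three-peg states is \emph{tight} if it moves
only the disks, and uses only the pegs, listed in Lemma~\ref{lem:forced}.

A state of a $p$-peg instance is \emph{clean} if the variables of some three
pegs and some set of disks form a legal three-peg state, and all other
$\clear$ variables are false. These pegs and disks form its \emph{visible
puzzle}.
\end{definition}

A move requires its disk and its target to be clear, and it makes only the old
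support clear. So the plans executable at a clean state are exactly the plans
of the visible puzzle.

\begin{lemma}\label{lem:minimal}
If $t$ is clean and $P$ is a tight plan of its visible puzzle starting at $t$,
then $(t,\mac P,t[P])$ is condition-minimal.
\end{lemma}

\begin{pf}
Let $P'$ be any executable plan from $t$ to $t[P]$. The set $\rd(P')$ consists
of $\on(d)$ for each moved disk $d$, together with $\clear(x)$ for the
initially clear position $x$ of each peg used. The remaining variables of
$\vars(P')$ are the $\clear$ variables of the initial supports of the moved
disks. Each of these is first mentioned when it is set to true. By
Lemma~\ref{lem:forced} and tightness,
\[
\rd(P)\subseteq\rd(P'),\qquad
\vars(P)\setminus\rd(P)\subseteq\vars(P')\setminus\rd(P').
\]
The two required inclusions now follow from~(\ref{eq:macro}).
\end{pf}

\paragraph{\bf Routes.}
The next construction follows the classical recursion on a window of $w+1$
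disks, and sends all smaller disks home at each checkpoint.

\begin{definition}
Fix a three-peg puzzle, a legal center, and an integer $w\ge0$. Let $u\ne v$
be legal states with parameters $(D,h,e)$. If $e=0$, then $\route(u,v)$ is the
single move of $D$.

Otherwise, let $u'=u$ if disk $e$ is on $h$ in $u$. If it is not, obtain $u'$
from $u$ by putting the disks in $[e-w,e]$ on $h$ and all smaller disks on
their home pegs. Obtain $v'$ from $v$ in the same way. Then
\[
\route(u,v)=\bigl(\route(u,u')\ \route(u',v')\bigr)\ \route(v',v),
\]
where a factor with equal endpoints is omitted.
\end{definition}

The middle call has the same $D$ and $h$, and in the outer calls the first
parameter is $e$. The third parameter decreases in all calls, so the recursion
ends.

\begin{lemma}\label{lem:route}
Let $\lambda=2+2^{-w}$.
\begin{itemize}
\item[(i)] Every node of $\route(u,v)$ is tight.
\item[(ii)] If at most three disks are displaced in each of $u$ and $v$, then
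at each checkpoint of each node, at most $w+5$ of the disks moved by that node
are displaced.
\item[(iii)] The length of $\route(u,v)$ is at most $2\lambda^e-1$.
\end{itemize}
\end{lemma}

\begin{pf}
We use induction on $e$. The case $e=0$ is immediate.

(i) The three calls move only $D$ and disks up to $e$, so the whole plan is
tight. If $u'\ne u$, the pair $u,v'$ also has parameters $(D,h,e)$, so the
bracketed node is tight too.

(ii) Assume only that at most three disks \emph{smaller than $e-w$} are
displaced in each of $u$ and $v$. The same holds in $u'$ and $v'$: when these
disks are all at home, only the largest of them on each peg can be displaced.
The assumption therefore passes to the recursive calls. The nodes created by
the present call have their checkpoints among $u,u',v',v$. Their displaced
moved disks are among $D$, the $w+1$ disks of the window, and three smaller
ones.

(iii) Let $g(u)$ be the largest disk smaller than $D$ that is off $h$ in $u$,
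or $0$ if there is none. We prove the stronger bound
$\lambda^{g(u)}+\lambda^{g(v)}-1$. If $u'\ne u$, then $g(u)=e$ and
$g(u')\le\max(e-w-1,0)$. Hence
\[
|\route(u,u')|+\lambda^{g(u')}
\le(2\lambda^{e-1}-1)+(1+\lambda^{e-1-w})\le\lambda^{e}=\lambda^{g(u)} .
\]
If $u'=u$, the first and last expressions are equal, with the omitted factor
counted as zero. The same holds for $v$. Now add the inductive bound for
$\route(u',v')$.
\end{pf}

Return to $p$ pegs. Let $s\ne\goal$ be legal, and let $s'$ be the improvement
from Lemma~\ref{lem:improve}. Choose a set $Q$ of three pegs outside which $s$
and $s'$ agree. Let $P_s=\route(s,s')$, computed with center $s$ in the puzzle
formed by $Q$ and its disks, renumbered consecutively.

\begin{lemma}\label{lem:found}
Let $k=w+p+9$. For every node $X$ of $P_s$, the action $\mac X$ is
$(H(s,k),A)$-derivable. If $X=X'X''$, then the final graph of $\cm(H(s,k),A)$
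has edges $(t,t')$, $(t',t'')$ and $(t,t'')$ labelled $\mac{X'}$, $\mac{X''}$
and $\mac X$.
\end{lemma}

\begin{pf}
Leaves are actions of $A$. Let $X=X'X''$, and assume the claim for its
children. On each peg of $Q$, the disks that $X$ does not move lie beneath
those that it does. Call the topmost unmoved disk, if there is one, the
\emph{base} of the peg. Obtain $t,t',t''$ from the three checkpoints of $X$ as
follows:
\begin{itemize}
\item set the $\on$ variable of each base to its peg;
\item give the $\on$ variables of all other unmoved disks their values in $s$;
\item set to false the $p-3$ true $\clear$ variables outside the puzzle on
$Q$.
\end{itemize}
These states are clean. Their visible disks are the bases and the disks moved
by $X$. Moreover $X$ is executable at $t$, with $t[X']=t'$ and $t[X]=t''$.

Two legal three-peg states differ in at most four $\clear$ variables, since
the smallest disk is always clear. By Lemma~\ref{lem:route}(ii), each of
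$t,t',t''$ differs from $s$ in at most $(w+5)+3+4+(p-3)=k$ variables.

Deleting disks that a tight plan does not move changes neither its parameters
nor the set of disks up to $e$. So $X'$, $X''$ and $X$ are tight in the
visible puzzle, and their transitions are condition-minimal by
Lemma~\ref{lem:minimal}. Thus $\mac X$ is derivable.

By induction, each of $\mac{X'}$ and $\mac{X''}$ is in $A$ or is a final
label, so $\apply$ can offer it. By (F), they label $(t,t')$ and $(t',t'')$.
Then $\transitive$ can offer $\mac X$ to $(t,t'')$, and (F) applies again.
\end{pf}

\begin{pf} (of Theorem~\ref{thm:width})
Take $w=0$. Every reachable state $s$ is legal. If $s\ne\goal$, the single
derivable action $\mac{P_s}$ takes it to an improvement in $H(s,4)$.
\end{pf}

\section{Plan Length}

The planner of~\cite{cg} leaves the choice of an improvement open and does not
track lengths. We fix these choices without altering \cm. After each call, add
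the rule $\combine(a,a')\to a,a'$ for every two consecutive edges of the final
graph with labels $a,a'$. Compute a shortest expansion of every label, which
takes polynomial time by Knuth's algorithm for grammars~\cite{knuth}. Then
follow an improving edge whose label has the shortest expansion. We call this
\emph{\solve{} with shortest expansions}. It is domain-independent and
polynomial for fixed $k$, and its expansions are still $k$-local.

\paragraph{\bf Three pegs.}

\begin{theorem}\label{thm:three}
\begin{itemize}
\item[(i)] For $k\ge12$, \solve{} with shortest expansions solves every
three-peg Hanoi instance with a plan of length at most
\[
8\,(\log\opt+6)\ \opt^{\,1+2^{12-k}} .
\]
\item[(ii)] For $k\ge1$ and $n\ge3$, every $k$-local plan solving $\Pi_{n,3}$
has length at least
\[
(2+2^{-k-4})^{n-3}\ \ge\ (\opt/8)^{1+2^{-k-5}} .
\]
\end{itemize}
\end{theorem}

Recall that $\opt<2^n$ for three pegs~\cite{hinz}. It follows from the theorem
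that a radius $k(n)\ge12$ keeps this planner within a factor $n^{O(1)}$ of the
optimum on all three-peg instances if and only if
$k(n)\ge\log n-\log\log n-O(1)$.

Both parts use a count of pairs of moves in a three-peg plan executed from a
legal state.

\begin{definition}
An \emph{arch of level $j$} is a pair of moves of disks larger than $j$ such
that the largest disk moved between them is $j$. For $j=0$ this means that the
two moves are adjacent. The arch is a \emph{loop} if both moves are of the
same disk, and is \emph{proper} otherwise. We write $L_j$ and $N_j$ for the
numbers of loops and of proper arches of level $j$.
\end{definition}

Distinct arches of the same level have disjoint interiors.

Let $j\ge1$, and take two moves of disks larger than $j$ with no such move
between them. At each of the two, the disks $1,\dots,j$ form a tower on the
uninvolved peg. If this is the same peg both times, the second move undoes the
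first, because only one move is possible between two given pegs. So if the two
disks differ, the tower has changed pegs, and the moves form a proper arch of
level $j$.

\begin{lemma}\label{lem:arches}
For $j\ge1$ we have $N_{j-1}\ge2(N_j+L_j)$. Consequently, a three-peg plan
that moves $r\ge1$ different disks has length at least $2^{r-2}$.
\end{lemma}

\begin{pf}
An arch of level $j$ yields two proper arches of level $j-1$. One pairs its
first move with the first move of $j$ inside it, and the other pairs the last
move of $j$ inside it with its second move. All these arches are distinct. A
plan that moves $r\ge2$ disks moves two disks larger than $r-2$. So
$N_{r-2}\ge1$, and the length exceeds $N_0\ge2^{r-2}$.
\end{pf}

\begin{pf} (of Theorem~\ref{thm:three}(i))
Let $(D,h,E)$ be the parameters of $\init,\goal$. By Lemmas~\ref{lem:forced}
and~\ref{lem:arches}, $2^E\le2\,\opt$.

Call the disks other than $D,1,\dots,E$ \emph{settled}. In $\init$ and $\goal$
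they have the same supports, and these supports are pegs or settled disks.
Improvements therefore keep the settled disks in place. At most $E+1$ of the
$\on$ variables and four of the $\clear$ variables are wrong initially, so
there are at most $E+5$ iterations.

Let $s$ be a current state and $s'$ its improvement from
Lemma~\ref{lem:improve}. We claim that the third parameter of $s,s'$ is at
most $E$. This is clear unless their first parameter is $D$ and $D>E+1$. In
that case the settled disk $D-1$ is on $h$ and rests on a position larger than
$D$. So $D$ is on $h$ in neither state, and the second parameter is $h$. All
disks strictly between $E$ and $D$ are on $h$, which proves the claim.

Let $w=k-12$. The state $s$ is clean, so by Lemmas~\ref{lem:minimal}
and~\ref{lem:found} and (F), the edge $(s,s')$ has label $\mac{P_s}$. By
Lemma~\ref{lem:found}, $P_s$ is one of its expansions. By
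Lemma~\ref{lem:route}(iii), the iteration contributes fewer than $2\lambda^E$
moves. Since $\log\lambda\le1+2^{-w}$, this is at most
$2(2\,\opt)^{1+2^{-w}}\le8\,\opt^{1+2^{-w}}$.
\end{pf}

For the lower bound, we show that resembling the interleaved state forces
loops.

\begin{lemma}\label{lem:loop}
Let $2\le d\le m-2$. If $\on(d)=d+2$ at some state inside a proper arch of
level $m$, then the interior of the arch contains a loop whose level is in
$[d-1,m-1]$.
\end{lemma}

\begin{pf}
Suppose there is no such loop. Consider the given arch, or any proper arch of
level $j\ge d$ within it. Say that it takes the tower $1,\dots,j$ from peg $a$
to peg $b$, and let $c$ be the third peg.

No disk in $[d-1,j-1]$ moves between two consecutive moves of $j$ inside this
arch, as that would give a loop. So these disks stay on one peg from the first
move of $j$ to the last. Disk $j$ uses only the other two pegs, so their peg
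is $c$. The arch thus has three parts:
\begin{itemize}
\item a proper arch of level $j-1$ from $a$ to $c$, with $j$ on $a$;
\item a stretch with $j$ on $a$ or $b$, and the disks $d-1,\dots,j-1$ on $c$;
\item a proper arch of level $j-1$ from $c$ to $b$, with $j$ on $b$.
\end{itemize}
For an arch of level $d+2$, apply this description at levels $d+2$, $d+1$ and
$d$. The pegs of the disks $d,d+1,d+2$ take only the values
\[
aaa,\ baa,\ bca,\ cca,\ ccb,\ acb,\ abb,\ bbb .
\]
In none of these does $d$ rest directly on $d+2$. For $j>d+2$ the same
conclusion follows by induction, since in the middle stretch all three disks
are on $c$. At $j=m$ this contradicts the hypothesis.
\end{pf}

\begin{pf} (of Theorem~\ref{thm:three}(ii))
Put $K=k+3$, and take a proper arch of level $m>K$. The lowest node containing
both of its moves has a checkpoint inside the arch, and this node moves all of
the disks $1,\dots,m$. By Lemma~\ref{lem:local}, one of the $k+1$ disks
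$d\in[m-k-2,m-2]$ is not displaced at that checkpoint, so $\on(d)=d+2$ there.
Lemma~\ref{lem:loop} gives
\begin{equation}\label{eq:loops}
N_m\le L_{m-1}+\dots+L_{m-K}\qquad(m>K).
\end{equation}

One loop may serve several levels, so we add these inequalities with weights.
Let $\varepsilon=2^{-K-1}$, $\mu=2+\varepsilon$ and $M=n-3$. Note that
$\varepsilon\mu^K=\frac12(1+2^{-K-2})^K\le1$. By Lemma~\ref{lem:arches},
\[
\mu^jN_j-\mu^{j-1}N_{j-1}\le\mu^{j-1}(\varepsilon N_j-2L_j).
\]
Summing over $1\le j\le M$, and writing $\Lambda=\sum_{j=1}^M\mu^{j-1}L_j$, we
get
\[
\mu^MN_M-N_0\ \le\ \varepsilon\sum_{j=1}^M\mu^{j-1}N_j\ -\ 2\Lambda .
\]
Since $N_j\le2^{-j}N_0$, the terms with $j\le K$ contribute at most
$\varepsilon\mu^KN_0\le N_0$. By~(\ref{eq:loops}), the terms with $j>K$
contribute at most
\[
\varepsilon(\mu+\dots+\mu^K)\Lambda\le2\varepsilon\mu^K\Lambda\le2\Lambda .
\]
Hence $\mu^MN_M\le2N_0$.

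Disk $n-2$ rests on disk $n$ in both $\init$ and $\goal$. It therefore moves
before the first move of $n$ and after the last, and so $N_M\ge2$. The plan
has length at least $N_0\ge\mu^{n-3}$. The second inequality of the theorem
follows from $\opt<2^n$ and $\log\mu\ge1+2^{-k-5}$.
\end{pf}

\paragraph{\bf Four or more pegs.}
Fix $p\ge4$ and let $\alpha=1/(p-2)$. The Frame--Stewart algorithm transfers a
tower of the $i$ smallest disks in $2^{O(i^\alpha)}$ moves~\cite{fs,szegedy}.
At most $n$ such transfers collect any legal state into a tower on a
prescribed peg. Hence every $p$-peg instance has $\opt=2^{O(n^\alpha)}$.

\begin{theorem}\label{thm:four}
Fix $p\ge4$ and $k\ge1$. Every $k$-local plan solving $\Pi_{n,p}$ has length
$2^{\Omega(n^\alpha\log^{1-\alpha}n)}$. If $k\ge4p+2$, some $k$-local plan
solving $\Pi_{n,p}$ has length $2^{O(n^\alpha\log^{1-\alpha}n)}$.
\end{theorem}

The Frame--Stewart recursion parks the small disks with one recursive call. A
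node of a local plan can displace only $k$ disks, so parking interleaved disks
takes many calls. This is the source of the logarithm.

\medskip
\begin{pf} (lower bound)
Fix a $k$-local solution. A block is \emph{dead} at a node $X$ if it contains
a displaced disk that $X$ does not move. Otherwise it is \emph{live} at $X$.
All blocks are live at the root. We use three facts.
\begin{itemize}
\item[(a)] At most $k$ of the blocks live at $X$ are broken at any given
checkpoint of $X$. This follows from Lemma~\ref{lem:local}.
\item[(b)] At most $k$ of the blocks live at $X$ are dead at any given child
of $X$, since such blocks are broken at the start of that child.
\item[(c)] If $X$ moves a disk larger than the disks of a live block, then $X$
moves a disk of that block. This follows from (B).
\end{itemize}

For $3\le j\le p$ and $r\ge1$, let $f_j(r)$ be the least length of a node $X$
for which there are a set $R$ of $r$ blocks live at $X$ and a set $Q$ of $j$
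pegs such that
\begin{itemize}
\item $X$ moves some disk $D$ larger than all disks of $R$, and
\item all moves in $X$ of the smallest disk of $R$, or of larger disks, are
between pegs of $Q$.
\end{itemize}
Put $f_j(r)=\infty$ if there is no such node. The function $f_j$ is
nondecreasing and at least $1$. For $j=3$, deleting the disks smaller than
those of $R$ leaves a three-peg plan, which moves at least $r+1$ disks by (c).
So $f_3(r)\ge2^{r-1}$ by Lemma~\ref{lem:arches}.

We claim that for $j\ge4$, $\ell>k$ and $r>3\ell$,
\begin{equation}\label{eq:rec}
f_j(r)\ \ge\ \min\bigl\{\,f_{j-1}(\ell),\ (\ell/k-1)\,f_j(r-3\ell)\,\bigr\}.
\end{equation}
Take $X,R,Q,D$ as above, and let $U$ consist of the $2\ell$ largest blocks of
$R$. Follow the path $X=X_0,X_1,\dots$ down to a move of $D$. By (c), all
blocks of $R$ are dead at that leaf. Let $X_i$ be the first node of the path
at which some block of $R\setminus U$ is dead.

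\textbf{Case 1}. At least $\ell$ blocks of $U$ are live at $X_i$. Some disk
$y$ in a block of $R\setminus U$ is displaced and unmoved during $X_i$. Its
block is live at $X$, so $X$ moves $y$, and $y$ lies on a peg of $Q$. During
$X_i$ no larger disk enters or leaves that peg. Hence
$|X|\ge|X_i|\ge f_{j-1}(\ell)$.

\textbf{Case 2}. More than $\ell$ blocks of $U$ are dead at $X_i$. These
blocks are broken at the start of $X_i$, and by (a) at most $k$ of them were
broken at the start of $X$. The part of $X$ before $X_i$ is the concatenation
of the left siblings of $X_1,\dots,X_i$, where these exist. By
Lemma~\ref{lem:local}, each sibling leaves at most $k$ disks newly displaced.
So at least $\ell/k-1$ of the siblings move a disk of $U$.

Each such sibling has a parent at which all of $R\setminus U$ is live. By (b),
at least $r-2\ell-k\ge r-3\ell$ of these blocks are live at the sibling, so
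its length is at least $f_j(r-3\ell)$. The siblings are disjoint, and
(\ref{eq:rec}) follows.

Now let $\beta\ge2$ and $\tau\ge1$ be integers. Suppose that
$\ell\ge(\beta+1)k$ and $f_{j-1}(\ell)\ge\beta^\tau$. By~(\ref{eq:rec}) and
induction on $i$, we have $f_j(3\ell i+1)\ge\beta^i$ for $0\le i\le\tau$. In
particular $f_j(4\tau\ell)\ge\beta^\tau$.

Take $\beta=\lceil\sqrt\tau\,\rceil$ and $\ell=\lceil\tau\log\beta\rceil+1$.
Then $f_3(\ell)\ge\beta^\tau$, and $\ell\ge(\beta+1)k$ for large $\tau$.
Applying the previous step $p-3$ times gives
$f_p((4\tau)^{p-3}\ell)\ge\beta^\tau$. Choose the largest $\tau$ for which
$(4\tau)^{p-3}\ell$ is at most the number of blocks. Then
$\tau=\Theta((n/\log n)^\alpha)$, and the root has length at least
$\beta^\tau=2^{\Omega(n^\alpha\log^{1-\alpha}n)}$.
\end{pf}

\begin{pf} (upper bound)
Let $\tau=\lceil(n/\log n)^\alpha\rceil$, $\ell=\lceil n/\tau^{p-3}\rceil$,
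and $\ell_j=\tau^{j-4}\ell$ for $j\ge4$.

Let $Q$ be a set of pegs, $I$ an interval of disks, $D$ a larger disk, and
$a,b\in Q$ distinct pegs. We define a parsed plan $\lift(Q,I,D)$ that takes
$D$ from $a$ to $b$, moves only $D$ and disks of $I$, and returns the latter
to their pegs. It is used when the disks of $I$ are at home, all smaller disks
are outside $Q$, and every disk on $a$ or $b$ that is smaller than $D$ belongs
to $I$.

If $I$ is empty, the plan is a single move. Otherwise $j=|Q|\ge3$. Choose
$h\in Q\setminus\{a,b\}$. If $j=3$, let $I^+$ be empty. If $j\ge4$, let $I^+$
consist of the $\min(\ell_j,|I|)$ largest disks of $I$. Let $d_1>\dots>d_r$ be
the disks of $I\setminus I^+$ that lie on $Q\setminus\{h\}$, and put
$I_i=\{d\in I:d<d_i\}$. Let $J_i$ and $J_i'$ be the plans $\lift(Q,I_i,d_i)$
that take $d_i$ to $h$ and back home, respectively. Define
\[
X_{r+1}=\lift(Q\setminus\{h\},I^+,D),\qquad X_i=(J_i\,X_{i+1})\,J_i',
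\]
and let $\lift(Q,I,D)=X_1$. The conditions of use hold for $J_i$ and $J'_i$
because $I_i$ is at home when they start. They hold for $X_{r+1}$ because
$J_1,\dots,J_r$ remove all of $I\setminus I^+$ from $Q\setminus\{h\}$.

The nodes $X_i$ and $J_iX_{i+1}$ move only $D$, $d_i$, and disks of the
intervals $I_i$ and $I^+$. At their checkpoints both intervals are at home. An
interval at home has at most one displaced disk per peg, so at most $2p+2$
moved disks are displaced.

Apply the construction with all pegs, $I=[1,n-1]$ and $D=n$, where $b$ is the
empty peg. When $n$ moves, no other disk is on $a$ or $b$. We may therefore
exchange the roles of $a$ and $b$ in all later moves. The resulting plan ends
in $\goal$. The bound $2p+2$ still holds, since it depends only on which disks
of an interval share a peg. By Lemma~\ref{lem:local}, the plan is
$(4p+2)$-local.

Let $T_j(m)$ be the greatest length of a lift with $|Q|=j$ and $|I|\le m$.
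From $T_3(m)\le1+2\sum_{i<m}T_3(i)$ we get $T_3(m)\le3^m$. For $j\ge4$ we have
$T_j(\ell_j)\le T_{j-1}(\ell_j)$ and
\[
T_j(m)\le2n\,T_j(m-\ell_j)+T_{j-1}(\ell_j)\qquad(m>\ell_j).
\]
Hence $T_j(\tau\ell_j)\le(2n+1)^\tau\,T_{j-1}(\ell_j)$. Since
$\tau\ell_j=\ell_{j+1}$ and $\tau\ell_p\ge n$, we conclude that
\[
T_p(n)\le(2n+1)^{(p-3)\tau}\,3^{\ell}=2^{O(n^\alpha\log^{1-\alpha}n)} .
\]
\end{pf}

\end{document}
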